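# Forgetting the Model: how long mixed policy gradient needs to correct a wrong prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy can be trained on a prior model first and on data afterwards. Mixed policy gradient (MPG) does this through a decreasing model weight, expecting the data to remove the model's bias. This paper determines how long the removal takes, for exact gradient flow on finite Markov decision processes with a softmax over $K$ actions. Suppose the model weight vanishes after time $T$. For $K=2$, which is a tanh output layer, the remaining loss is governed by the area under the weight schedule, and time proportional to $T$ suffices. For $K\ge3$ and discount $\gamma$, shrinking the loss by the factor $\gamma^n$, up to a small fixed tolerance, takes time $\Theta(T^{(K-1)^n})$ in the worst case. The upper bound holds for every environment, model and schedule. The lower bound holds for every decreasing schedule shape, including that of MPG, with an exact critic, a uniform initial policy, and a model that is wrong on one transition.

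## I. Introduction

Policy gradient (PG) methods in reinforcement learning take their update direction from one of two sources. Data-driven methods differentiate a value function learned from real transitions, and model-driven methods differentiate the return predicted by a transition model. Guan *et al.* (2021) combined them in mixed policy gradient (MPG), a weighted average whose weight moves from the model to the data during training [1]. This design presumes that late updates erase the bias left by early ones. The analysis in [1] concerns the bias of a single gradient, so it leaves a basic question open: after the model has been used for time $T$, how long do the data need to undo its effect?

For softmax policies, eventual recovery is known. Agarwal *et al.* (2021) proved asymptotic convergence of exact PG [3], and Laroche and Tachet des Combes (2021) treated off-policy state weights [4]. Mei *et al.* (2020) obtained an $O(1/t)$ rate whose constant depends on the smallest probability that an optimal action receives during training [5]. A wrong model damages exactly this quantity. Li *et al.* (2023) showed that convergence can take doubly exponential time in the effective horizon, using a three-action chain in which delays compound with exponent $3/2$ [6]. Our lower bound borrows their idea of a chain of delays.

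The difficulty of reversing a decision has also been studied. Mei *et al.* (2020) described slow escape from nearly deterministic policies [7]. Closest to our question, Laroche and Tachet des Combes (2022) showed that unlearning a two-action decision takes about as long as learning it, and that such delays can accumulate [8]. Mei and Osband (2026) modified the update to speed up the escape [9]. Shang *et al.* (2026) classified the effects of reward errors in bandits [10]. To our knowledge, no matching upper and lower bounds on the recovery time in a general Markov decision process (MDP) are available.

This paper makes three contributions.

1) For two actions, we bound the cumulative loss in any MDP by the area under the model weight, with the best possible coefficient.

2) For $K\ge3$ actions, we find the exact worst-case recovery law. The data are guaranteed the progress of one value-iteration sweep each time the elapsed time is raised to the power $K-1$, and no more.

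3) For a single decision without ties, we compute the recovery time in closed form. It grows exponentially with the number of actions that both the model and the data reject.

## II. Notations and Preliminaries

### A. Notations

1. $\mathcal S,\ K,\ \gamma$: finite state space, number of actions, discount factor in $(0,1)$
2. $p,\ f,\ r$: true dynamics, model, and their common reward function
3. $q^\pi,\ v^\pi,\ v^*$: true action values, state values, optimal state values
4. $\hat q^\pi,\ Q_t$: action values under the model, critic at training time $t$
5. $\mu$: replay distribution, with $\mu_-=\min_s\mu(s)>0$
6. $w(t)\in[0,1]$, $W(t)=\int_0^t w$: model weight and its area
7. $\ell(t)=\|v^*-v^{\pi_t}\|_\infty$: loss in the true environment
8. $x_+,\ x_-$: positive and negative parts of $x$

### B. Preliminaries

As in [1], the policy is deterministic. It outputs a point of the simplex in $\mathbb R^K$, on which rewards and transition probabilities depend affinely. We call the vertices $a=1,\dots,K$ the actions and take $\pi_\theta(s)=\mathrm{softmax}\,\theta(s,\cdot)$. This is equivalent to a tabular softmax policy. For $K=2$, it is a bounded scalar control produced by a tanh.

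The data-driven PG is $\mathbb E_{s\sim\mu}\{\nabla_\theta\pi_\theta\nabla_aQ_t\}$ [2]. The model-driven PG, written $\nabla_\theta J_\infty$ in [1], has $\hat q^{\pi}$ in place of $Q_t$. In the limit of small steps, MPG is therefore the flow

$$
\dot\theta(s,a)=d_t(s)\,\pi_t(a|s)\,\big(m_t(s,a)-\bar m_t(s)\big),\qquad m_t=(1-w)Q_t+w\,\hat q^{\pi_t},\tag{1}
$$

where $\bar m_t(s)=\sum_a\pi_t(a|s)m_t(s,a)$ and $d_t=\mu$. We call $m_t$ the signal.

The rule-based schedule of [1] has the form $w(t)=\phi(t/T)$ on $[0,T]$. Its shape $\phi$ is decreasing and satisfies $\phi(x)+\phi(1-x)=1$, so $W(T)=T/2$. We let training continue on data alone after time $T$.

Our main upper bound needs only the following condition.

**Condition 1.** The state weights satisfy $0<d_-\le d_t(s)\le d_+$. The signal satisfies $|m_t(s,a)-m_t(s,b)|\le R$ at all times, and $m_t=q^{\pi_t}$ for $t>T$.

Before time $T$ the signal is otherwise arbitrary, so inaccurate critics and truncated rollouts are covered. On-policy state weights are also covered when the initial distribution has full support. The other results concern an idealized MPG in which the model is the only source of error.

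**Condition 2.** In addition, $d_t=\mu$, $\theta(0)=0$, $Q_t=q^{\pi_t}$ for all $t$, and $w(t)=0$ for $t>T$.

## III. Recovery Time of Mixed Policy Gradient

This section first simplifies the flow at a single state. It then treats two actions, followed by the upper and lower bounds for more actions.

### A. A local clock for each state

Fix a state and centre its logits so that they sum to zero. Define

$$
u_a=e^{-\theta_a},\qquad U=\max_a u_a,\qquad Z=\sum_a\frac1{u_a},\qquad \tau(t)=\int_0^t\frac{d_{t'}}{Z}\,dt'.
$$

**Lemma 1.** *Along the flow (1), $\prod_a u_a=1$, $\pi_a=1/(Zu_a)$, and*

$$
\frac{du_a}{d\tau}=\bar m-m_a,\qquad (K-1)U^{1/(K-1)}\le Z=\sum_a\prod_{b\ne a}u_b\le KU^{K-1}.\tag{2}
$$

*Suppose the logits start at zero, $K-1$ actions share one signal, and the remaining action exceeds it by $\Gamma(t)$. Then the probability $P$ of that action obeys*

$$
\dot P=\tfrac K{K-1}\,d_t\,P^2(1-P)^2\,\Gamma.\tag{3}
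$$

*Under Condition 1, $v^{\pi_t}$ and $q^{\pi_t}$ are nondecreasing for $t\ge T$.*

*Proof.* See Appendix A.

On the clock $\tau$, each difference $u_a-u_b$ integrates $m_b-m_a$, so learning and unlearning are symmetric. However, one unit of $\tau$ costs $Z/d_t$ units of training time. The two bounds on $Z$ have the same order in $U$ only when $K=2$. This is why two actions behave differently from three.

### B. Two actions

Let $\delta$ be the supremum, over policies and states, of the model's error in the difference between the two action values.

**Theorem 1.** *Let $K=2$ and assume Condition 2. For every state $s$,*

$$
\int_0^t\big(v^*-v^{\pi_{t'}}\big)(s)\,dt'\le E(t):=\frac1{1-\gamma}\left(\delta W(t)+\frac{1+\log(1+2Rt)}{2\mu_-}\right).
$$

*Hence $\ell(t)\le E(t)/(t-T)$ for $t>T$. Conversely, for any $\epsilon>0$ and sufficiently large $W(t)$, some MDP with model error $\delta$ has*

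$$
\ell(t)\ge(1-\epsilon)\frac{\delta W(t)}{(1-\gamma)\,t}.
$$

*Proof.* See Appendix B.

The relevant quantity is thus the average model weight, however small the current weight has become. In the example of Appendix B, as $T\to\infty$, the schedule of [1] ends at the action preferred by the equal-weight average of model and environment. Error averaging of this kind is known for KL-regularized methods [11]. It appears here because a one-dimensional reparameterized gradient flow is a mirror flow [12].

### C. Upper bound for three or more actions

Let $U_0$ be the largest initial value of $U$ over all states, and put $\sigma(t)=U_0^2+d_+Rt$.

**Theorem 2.** *Let $K\ge3$ and assume Condition 1. For $\epsilon>0$, set $\Lambda=K(d_+/d_-)(1+R/\epsilon)^K$. For every integer $n\ge0$,*

$$
\ell(t)\le\gamma^n\ell(T)+\frac\epsilon{1-\gamma}\qquad\text{whenever}\qquad\sigma(t)\ge\big(\Lambda\sigma(T)\big)^{(K-1)^n}.
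$$

*Proof.* See Appendix C.

No constant here depends on the trajectory. With $T=0$, the theorem gives an explicit doubly exponential bound for ordinary softmax PG flow, a counterpart to the lower bound of [6].

### D. A matching lower bound

**Theorem 3.** *Let $K\ge3$, $n\ge1$ and $\epsilon>0$. Let $w(t)=\phi(t/T)$ on $[0,T]$, where $\phi$ is nonincreasing and not constant on $(0,1)$. There is $c>0$ such that, for every large $T$, some MDP and model satisfy, under Condition 2,*

$$
\ell(T)\le1,\qquad \ell(t)\ge\gamma^{n-1}-\epsilon\quad\text{for all }T\le t\le c\,T^{(K-1)^n}.
$$

*The MDP has $3n+4$ states, uniform $\mu$, and rewards bounded independently of $T$. The model differs from it on one transition. If the exponent $(K-1)^n$ is replaced by $(K/2)^n$, a single MDP and model work for all large $T$.*

*Proof.* See Appendix D.

Theorems 2 and 3 determine the worst-case recovery curve. Take $t=T^x$, where $x>1$ is not an integer power of $K-1$, and let $T\to\infty$. Then

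$$
\ell(T^x)\le\gamma^{\lfloor\log_{K-1}x\rfloor}\,\ell(T)+o(1),
$$

and the factor cannot be improved. In particular, no progress is guaranteed for $x<K-1$. On the same MDPs, training on data alone reaches any fixed accuracy in a time independent of $T$, by Theorem 2.

The construction uses both bounds in (2). While a later decision is still wrong, $K-1$ actions at the preceding state are nearly tied. Then $Z$ is as small as possible, and the optimal action is suppressed at the fastest possible rate. When the later decision is corrected, the tie breaks and $Z$ becomes as large as possible. A delay $S$ at one state thereby causes a delay of order $S^{K-1}$ at its predecessor.

## IV. Practical Consequences

### A. Weighting method

Suppose the total training budget is $N$. For two actions, Theorem 1 shows that the model's contribution to the average loss vanishes if $W(N)=o(N)$. For $K\ge3$, guaranteeing the factor $\gamma^n$ requires the model phase to end at a time $T=O(N^{1/(K-1)^n})$. By Theorem 3, no other decreasing shape $\phi$ relaxes this requirement.

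### B. Handing over to the data

One operation removes the dependence on $T$. At time $T$, raise every logit to at least $\max_b\theta(s,b)-\beta$, and recentre. This moves the policy by at most $Ke^{-\beta}$ in total variation. By the performance difference identity [13], it costs at most $KRe^{-\beta}/(1-\gamma)$ in value. Theorem 2 then applies with the clock restarted and $U_0\le e^\beta$. This is a mild form of the resets used against primacy bias [14].

## V. An Exactly Solvable Example

The construction behind Theorem 3 relies on ties. The next result shows a large effect without them. Consider one decision state whose action values are

$$
(\Delta,\,0,\,-c_3,\dots,-c_K)\ \text{ under }p,\qquad(\Delta-\delta,\,0,\,-c_3,\dots,-c_K)\ \text{ under }f.
$$

Here $\Delta>0$, all $c_a>0$, and $\rho=\delta/\Delta>1$. The model therefore prefers action 2, while the environment prefers action 1.

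**Theorem 4.** *Assume Condition 2 with $w=1$ on $[0,T]$. Let $t_*$ be the time at which action 1 overtakes action 2. Then*

$$
\lim_{T\to\infty}\frac{t_*}{T}=\frac{\rho+\rho^2+\dots+\rho^{K-1}}{K-1}.
$$

*Proof.* See Appendix E.

The limit does not depend on how bad the other actions are. For $\rho=2$, the model simply reverses the sign of the true gap, and the formula gives the following values.

| $K$ | 2 | 3 | 5 | 10 | 18 |
|---|---|---|---|---|---|
| $\lim t_*/T$ | 2 | 3 | 7.5 | about 114 | about 15,420 |

## VI. Conclusion

We determined how long data-driven updates need to correct the model-driven phase of MPG. The time is linear in the length $T$ of that phase for two actions. For $K\ge3$, each further factor $\gamma$ in accuracy raises the worst-case time to the power $K-1$, whatever decreasing schedule shape is used. The results concern tabular policies and gradient flow. Shared network parameters and sampling noise are not covered. It also remains open whether one fixed instance attains the exponent $(K-1)^n$ for all large $T$.

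## Appendix: Proofs

### A. Proof of Lemma 1

The right side of (1) sums to zero over $a$, so the logits stay centred and $\prod_a u_a=1$. Substituting $\pi_a=1/(Zu_a)$ into $\dot u_a=-u_a\dot\theta_a$ gives the first formula in (2). The identity $1/u_a=\prod_{b\ne a}u_b$ gives the upper bound on $Z$. For the lower bound, omit one index with $u_a=U$. The remaining $K-1$ reciprocals have product $U$, and the arithmetic–geometric mean inequality applies.

In the setting of (3), the $K-1$ identical actions keep equal logits, each with derivative $-d_tP(1-P)\Gamma/(K-1)$. The remaining logit has derivative $d_tP(1-P)\Gamma$. Hence

$$
\frac d{dt}\log\frac P{1-P}=\frac K{K-1}\,d_tP(1-P)\Gamma,
$$

which is (3).

The last claim is the usual monotonicity of exact PG [3], [4]. For $t>T$, at every state,

$$
\sum_a\dot\pi_a\,q^\pi_a=d_t\sum_a\pi_a^2\,(q^\pi_a-v^\pi)^2\ge0.
$$

Differentiating the Bellman equation shows that $\dot v^\pi$ is the image of this vector under the nonnegative matrix $(I-\gamma p_\pi)^{-1}$. Finally, $q^\pi=r+\gamma pv^\pi$. ∎

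### B. Proof of Theorem 1

Fix a deterministic optimal policy $a^*$ and a state. Let $P$ be the probability of $a^*$, let $\Gamma$ be its signal minus that of the other action, and put $\vartheta=\log(P/(1-P))$. By (3), $\dot\vartheta=2\mu P(1-P)\Gamma$. Thus $|\dot\vartheta|\le2Re^{-|\vartheta|}$, which gives $|\vartheta|\le\log(1+2Rt)$. Moreover,

$$
\int_0^t(1-P)\Gamma=\int_0^t\frac{\dot\vartheta\,(1+e^{-\vartheta})}{2\mu}=\frac{\vartheta+1-e^{-\vartheta}}{2\mu}\le\frac{1+\log(1+2Rt)}{2\mu_-}.
$$

The true advantage of $a^*$ is at most $(1-P)\Gamma+w\delta$. Integrate the identity

$$
v^*-v^\pi=(I-\gamma p_{a^*})^{-1}\big[q^\pi(\cdot,a^*)-v^\pi\big]
$$

over time to obtain the first claim. Monotonicity on $[T,t]$ gives the second.

For the converse, take a state where both actions are self-loops, with rewards $\Delta$ and $0$. Let the model send them to two absorbing states whose values differ by $-\delta/\gamma$. Then $\Gamma=\Delta-\delta w$. The increasing function

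$$
\Psi(P)=\frac1{1-P}-\frac1P+2\log\frac P{1-P}
$$

has derivative $P^{-2}(1-P)^{-2}$, so (3) gives $\Psi(P(t))=2\mu(\Delta t-\delta W(t))$. Choose $\Delta=(1-\epsilon/2)\delta W(t)/t$. Then $P(t)\to0$ as $W(t)\to\infty$, and $\ell(t)=(1-P(t))\Delta/(1-\gamma)$. ∎

### C. Proof of Theorem 2

By (2), almost everywhere $\dot U\le d_+R\,U^{-1/(K-1)}/(K-1)$. Since $K/(K-1)^2\le1$, the derivative of $U^{K/(K-1)}$ is at most $d_+R$. Therefore, at every state,

$$
U(t)^K\le\sigma(t)^{K-1}.\tag{4}
$$

Suppose one action satisfies $m_a-\bar m\ge\epsilon$ throughout $[t_0,t_1]$. Since $u_a$ stays positive, $\tau$ advances by at most $U(t_0)/\epsilon$. Hence $U\le(1+R/\epsilon)U(t_0)$ on the interval, and (2) gives

$$
d_-(t_1-t_0)\le\frac K\epsilon\Big(1+\frac R\epsilon\Big)^{K-1}U(t_0)^K.
$$

With (4) and $\sigma\ge1$, this implies $\sigma(t_1)<\Lambda\sigma(t_0)^{K-1}$.

Now take $t_0\ge T$ and define $t_1$ by $\sigma(t_1)=\Lambda\sigma(t_0)^{K-1}$. At any state $s$, let $a$ maximize $q^{\pi_{t_0}}(s,\cdot)$. If $v^{\pi_{t_1}}(s)<q^{\pi_{t_0}}(s,a)-\epsilon$, monotonicity would give $a$ an advantage of at least $\epsilon$ throughout $[t_0,t_1]$. We have just excluded this. Thus

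$$
v^{\pi_{t_1}}(s)\ge\max_aq^{\pi_{t_0}}(s,a)-\epsilon\ge v^*(s)-\gamma\ell(t_0)-\epsilon.
$$

Iterate $n$ times from $t_0=T$. Because $K-1\ge2$, the times satisfy $\Lambda\sigma(t_{j+1})\le(\Lambda\sigma(t_j))^{K-1}$. The theorem follows from this recursion and the monotonicity of $\ell$. ∎

### D. Proof of Theorem 3

Multiplying $\mu$ or all rewards by a constant only rescales $t$ and $T$. We therefore take $d_t\equiv1$ and normalize the rewards at the end. Throughout, $T$ is large, and $c,C$ denote positive constants independent of $T$ that may change from line to line.

**1) The MDP.** Choose $\phi_*$ with $\int_0^1\phi<\phi_*<\phi(0^+)$, and a small $\alpha>0$. The state $\bot$ is absorbing and pays zero. States $g_+$ and $g_-$ pay $1/\gamma$ and $(1-1/\phi_*)/\gamma$, respectively, and then move to $\bot$.

State $s_0$ pays zero, and its actions $1,\dots,K-1$ lead to $\bot$. Its action $K$ leads to $g_+$ under $p$ and to $g_-$ under $f$. This is the model's only error. Put $s_0'=\bot$.

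For each $h=1,\dots,n$, add three states $b_h,s_h,s_h'$, with parameters $B_h>0$ and $k_h\in[-1,1]$. At $b_h$, action $K$ pays zero, the others pay $-B_h$, and all lead to $\bot$. Define two distributions, each of which puts its remaining mass on $\bot$:

- $\nu_h^+$ puts mass $1-\alpha$ on $s_{h-1}$ and mass $\alpha(k_h)_-$ on $b_h$.
- $\nu_h^-$ puts mass $1-\alpha$ on $s'_{h-1}$ and mass $\alpha(k_h)_+$ on $b_h$.

The actions at $s_h$ are as follows.

| Action | Reward | Next state |
|---|---|---|
| $1$ | $0$ | $\alpha\nu_h^++(1-\alpha)\nu_h^-$ |
| $2,\dots,K-1$ | $0$ | $\nu_h^-$ |
| $K$ | $-\alpha$ | $\nu_h^+$ |

Every action at $s_h'$ is a copy of action 1 at $s_h$.

Let $e_h=\bar m(s_h)-\bar m(s_h')$ and $\psi_h=-\bar m(b_h)$. Away from $s_0$, the model is exact, so $m=r+\gamma p\bar m$. At $s_h$ this gives

$$
m_1-m_2=\alpha\eta,\qquad m_K-m_1=(1-\alpha)\eta-\alpha,\qquad\eta:=\gamma(1-\alpha)e_{h-1}+\gamma\alpha k_h\psi_h,
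$$

$$
e_h=-(K-2)\pi_2\,\alpha\eta+\pi_K\big((1-\alpha)\eta-\alpha\big).\tag{5}
$$

Note that $e_{h-1}$ does not depend on $B_h$ or $k_h$. At $b_h$, equation (3) shows that $1/\psi_h$ has derivative $\frac K{K-1}P^2\in[K^{-2},2]$. Consequently,

$$
\frac1{2/B_h+2t}\le\psi_h(t)\le\min\{B_h,\,K^2/t\}.\tag{6}
$$

**2) Dormant functions.** We say that a function $e$, given for each $T$, is *dormant until $S$ with level $\varrho$* if $S\to\infty$, $|e|\le C$, and:

- (D1) $\int_0^t|e|\le C\log(2+t)$ for $t\le2S$.
- (D2) $\int_S^{2S}|e|+\int_{2S}^\infty e_-\le C$.
- (D3) $e(t)\ge\varrho$ for $t\ge CS$.

We claim that $e_0$ is dormant until a constant multiple of $T$, with level $1/2$. Indeed, $e_0=P\Gamma$, where $P=\pi(K|s_0)$ and $\Gamma=1-w/\phi_*$ is nondecreasing. For a small $c_0>0$ and $S=c_0T$, we have $\Gamma\le-c$ on $(0,2S]$. There, (3) gives $P\le C/(1+t)$. Moreover, $P$ decreases as long as $\Gamma<0$, which lasts at most until $T$. This proves (D1) and (D2).

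Finally, $\int_0^T\Gamma\ge cT$, so $\Psi(P(T))\to\infty$, with $\Psi$ as in Appendix B. Thus $P(T)\to1$. After $T$, we have $\Gamma=1$ and $P$ increases, which proves (D3).

**3) One stage of the chain.**

**Lemma 2.** *Suppose $e_{h-1}$ is dormant until $S$ with level $\varrho\le1$, and $\alpha\le\gamma\varrho/8$. There is $B_h$, independent of $T$, with the following property. For each of the two choices of $k_h$ below, $e_h$ is dormant until some $S'$ with level $\gamma\varrho/4$, and $\pi_{S'}(K|s_h)\to0$.*

- *For $k_h=1$, we have $S'\ge cS^{K/2}$.*
- *For a suitable $k_h$ depending on $T$, we have $S'\ge cS^{K-1}$.*

*Proof.* Drop the index from $B_h,k_h,\psi_h$. At $s_h$, write $x=u_1$, $y=u_2=\dots=u_{K-1}$ and $z=u_K$, so that $xy^{K-2}z=1$. Put $D=y-x$, $G=z-x$ and $\lambda=(1-\alpha)/\alpha\ge1$. By (2),

$$
\frac{dD}{d\tau}=\alpha\eta,\qquad\frac{dG}{d\tau}=\alpha-(1-\alpha)\eta,\qquad G+\lambda D=\alpha\tau.\tag{7}
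$$

In particular, $U\ge\max\{1,G,D\}\ge\max\{1,\alpha^2\tau\}$. Hence

$$
Z\ge c(1+\tau)^{1/(K-1)}.\tag{8}
$$

We also use $Z\ge1$, which implies $\tau\le t$.

*Step 1: choosing $B$.* In this step, $k=\pm1$ and constants are independent of $B$. Let $X=\int_0^1\psi/Z\,dt$. Since $|du_a/d\tau|\le C(1+\psi)$ and $\psi\le K^2$ for $t\ge1$, we have $U\le C(1+X+\tau)$. By (2) and (6),

$$
X\ge c(1+X)^{-(K-1)}\log(1+B).
$$

Thus $X\to\infty$ as $B\to\infty$, uniformly in $T$.

Also, $t=\int Z\,d\tau\le C(1+X+\tau)^K$. With (8), this gives $1/Z\le Ct^{-\kappa}$ for $t\ge C(1+X)^K$, where $\kappa=1/(K(K-1))$. Apply (D1) up to that time, and on dyadic intervals after it. The result is

$$
\int_0^{2S}\frac{|e_{h-1}|}{Z}\,dt\le C\log(2+X).
$$

By (7), $kD(2S)\ge\gamma\alpha^2X-C\log(2+X)$. Fix $B$ so large that

$$
kD(2S)\ge1\qquad\text{for }k=\pm1.\tag{9}
$$

From now on, constants may depend on $B$ but are uniform in $k\in[-1,1]$. The signals are bounded, so

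$$
Z\le C(1+\tau)^{K-1},\qquad t\le C(1+\tau)^K.\tag{10}
$$

By (D3), (6) and $\alpha\le\gamma\varrho/8$, there is a time $t^\dagger=CS\ge2S$ such that

$$
(1-\alpha)\eta-\alpha\ge\gamma\varrho/2\qquad\text{for }t\ge t^\dagger.\tag{11}
$$

Together with (6), this shows that $\eta$ also satisfies (D1) and (D2).

*Step 2: suppressing action $K$.* Equations (8) and (10) give $1/Z\le C(1+t)^{-\kappa}$. Dyadic summation of (D1) then yields $|D|\le C$ on $[0,2S]$, and so $G\ge\alpha\tau-C$. Since $\min\{x,y,z\}\le1$ and $xy^{K-2}z=1$, it follows that

$$
x,y\le C,\qquad c(1+\tau)\le z\le C(1+\tau)\qquad\text{on }[0,2S].\tag{12}
$$

Thus $Z\le C(1+\tau)$ there, and $\tau(S)\ge c\sqrt S$. Write $\tau_*=\tau(2S)\ge c\sqrt S$.

By (D2) and (8), the total decrease of $D$ after time $2S$ is at most $A\tau_*^{-1/(K-1)}$, for a constant $A>0$. For the first choice in the lemma, take $k=1$. For the second, use (9) and continuous dependence on $k$ to choose $k$ with

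$$
D(2S)=2A\tau_*^{-1/(K-1)}.
$$

In both cases $D(2S)\ge2A\tau_*^{-1/(K-1)}$. Let $I(t)$ be the total increase of $D$ on $[2S,t]$. Then

$$
D(t)\ge\tfrac12D(2S)+I(t)>0\qquad\text{for }t\ge2S.\tag{13}
$$

For the second choice, integrate (7) backwards from $2S$. By (D2) and (8), $|D|\le C\tau^{-1/(K-1)}$ on $[S,2S]$. Since $\min\{x,y\}^{K-1}\le1/z$, equation (12) gives $x,y\le C\tau^{-1/(K-1)}$ on that interval. The product formula in (2) now gives $Z\le C\tau^{1/(K-1)}$. Integrating over the interval yields $S\le C\tau_*^{K/(K-1)}$. We have shown

$$
\tau_*^K\ge cS^{K/2}\ \text{ for the first choice},\qquad\tau_*^K\ge cS^{K-1}\ \text{ for the second}.\tag{14}
$$

*Step 3: action $K$ stays suppressed.* Put $L=\tau(t^\dagger)\ge\tau_*$ and $S'=c_1L^K$, where $c_1$ is a small constant fixed below. By (14), $S'$ has the required size and $S'/t^\dagger\to\infty$.

We claim that $\lambda D<\alpha\tau/2$ on $[2S,2S']$. This holds at $2S$. As long as it holds, (7) gives $G\ge D$, so $Z\ge y^{K-2}z\ge D^{K-1}$. Hence $dD^K/dt\le C$ and $D\le C_2t^{1/K}$, with $C_2$ independent of $c_1$.

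On $[2S,t^\dagger]$, this bound is $O(S^{1/K})=o(\tau_*)$, because $K\ge3$. On $[t^\dagger,2S']$, it is at most $\alpha L/(4\lambda)$ if $c_1$ is small. The claimed inequality therefore cannot fail for a first time.

It follows that $G\ge\alpha\tau/2$ on $[2S,2S']$. With (12),

$$
z\ge c(1+\tau)\qquad\text{on }[0,2S'].\tag{15}
$$

In particular, $\pi_K\le1/z\le C/L\to0$ at time $S'$.

*Step 4: property (D1) for $e_h$.* By (5), $|e_h|\le C(\pi_K+\pi_2|\eta|)$. Since $\pi_K\,dt=d\tau/z$, equation (15) gives $\int_0^t\pi_K\le C\log(2+t)$ for $t\le2S'$.

Properties (D1) and (D2) for $\eta$ control the second term, except for the positive part of $\eta$ after $2S$. For that part, use $y\ge D$ and (13):

$$
\alpha\int_{2S}^t\pi_2\,\eta_+=\int_{2S}^t\frac{dI}y\le\log\Big(1+\frac{2I(t)}{D(2S)}\Big)\le C\log(2+t).
$$

The last step uses $I(t)\le Ct$ and $D(2S)\ge c/t$.

*Step 5: properties (D2) and (D3) for $e_h$.* We have $G(t^\dagger)\le\alpha L$. After $t^\dagger$, equations (7) and (11) give $dG/d\tau\le-\gamma\varrho/2$ and $dD/d\tau\ge c$. Thus $G\le-L$ whenever $\tau\ge C_3L$, for a constant $C_3>1$. In that case $y\ge x\ge L$ and $z\le1$, so $1-\pi_K\le K/L$. By (5) and (11), $e_h\ge\gamma\varrho/4$. By (10), this holds for all $t\ge CS'$, which is (D3).

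Since $G(2S')>0$, we have $\tau(2S')\le C_3L$. Equation (10) then gives

$$
\tau(S')-L\ge c\,(S'-t^\dagger)/L^{K-1}\ge cL.
$$

Hence $y\ge D\ge cL$ from time $S'$ onwards. The integral of $\pi_2\,dt=d\tau/y$, taken from $S'$ until $\tau=C_3L$, is therefore bounded. By (15), so is $\int_{S'}^{2S'}\pi_K\,dt$. Finally, after $t^\dagger$ we have $(e_h)_-\le C\pi_2$, and $(e_h)_-=0$ once $\tau\ge C_3L$. These bounds give (D2). ∎

**4) Completion.** Take $\alpha\le(\gamma/4)^n/4$ and apply Lemma 2 for $h=1,\dots,n$. We obtain a time $S_n\ge cT^{(K-1)^n}$ at which $\pi(K|s_n)=o(1)$. With all $k_h=1$, the MDP does not depend on $T$, and $S_n\ge cT^{(K/2)^n}$.

Define $e_0^*=1$ and $e_h^*=\gamma(1-\alpha)^2e_{h-1}^*-\alpha$. Then $e_h^*\to\gamma^h$ as $\alpha\to0$. For small $\alpha$, induction on $h$ shows that action $K$ is optimal at $s_h$, with a gap of at least $e_h^*$ over every other action. By monotonicity,

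$$
\ell(t)\ge\ell(S_n)\ge e_n^*-o(1)\qquad\text{for }T\le t\le S_n.
$$

At time $T$, the losses at $s_0$ and at each $b_h$ tend to zero, and those at $g_\pm$ and $\bot$ are zero. At $s_h$ and $s_h'$ with $h\ge1$, we have $v^*\le\gamma$ and $v^{\pi_T}\ge-n\alpha-o(1)$. Thus $\ell(T)\le\gamma+2n\alpha$. Divide all rewards by $\gamma+2n\alpha$. Since $e_n^*/(\gamma+2n\alpha)\to\gamma^{n-1}$ as $\alpha\to0$, a sufficiently small $\alpha$ proves the theorem. ∎

### E. Proof of Theorem 4

Let $\tau_0=\tau(T)$. By (2), $t\le C(1+\tau)^K$, so $\tau_0\to\infty$ as $T\to\infty$. Also by (2), $u_a-u_2=c_a\tau$ for $a\ge3$, and

$$
u_1-u_2=\begin{cases}\Delta(\rho-1)\tau,&\tau\le\tau_0,\\ \Delta(\rho\tau_0-\tau),&\tau\ge\tau_0.\end{cases}
$$

Therefore $\tau(t_*)=\rho\tau_0$. Until then, $u_2$ is the smallest coordinate, so $u_2\le1$. With $\Pi=\prod_{a\ge3}c_a$, the product formula for $Z$ gives, uniformly on this interval,

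$$
Z=\Pi\,(u_1-u_2)\,\tau^{K-2}+O(\tau_0^{K-2}).
$$

Integrating $\mu\,dt=Z\,d\tau$ yields

$$
\mu T\sim\Pi\Delta\tau_0^K\,\frac{\rho-1}K,
$$

$$
\mu t_*\sim\Pi\Delta\tau_0^K\left(\frac{\rho-1}K+\int_1^\rho(\rho-\xi)\,\xi^{K-2}\,d\xi\right)=\Pi\Delta\tau_0^K\,\frac{\rho^K-\rho}{K(K-1)}.
$$

The ratio is $(\rho^K-\rho)/((K-1)(\rho-1))$, as claimed. ∎
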